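# On the Stability of Moment Matching with Function Approximation: A Discount Barrier for All Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching distributional reinforcement learning (MMDRL) represents a return distribution by $N$ particles and trains them with a maximum mean discrepancy (MMD) loss. Its main theoretical support is a contraction theorem for certain shift-invariant kernels. We determine how far that theorem can be turned into a stability guarantee for on-policy evaluation with linear features.

For $N\ge2$ there is a critical discount factor $\Gamma_N<1$ above which every shift-invariant kernel is unstable. Below it, a sum of two power kernels is stable. We compute $\Gamma_2=0.968\ldots$ exactly and show that $\Gamma_N$ decreases to a limit between $0.73$ and $0.787$. The barrier disappears without shift invariance: the exp-prod kernel is stable at every discount factor, even off-policy.

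## 1 Introduction

Chapter 4 of Nguyen-Tang's thesis [1] introduces MMDRL as a scalable method for learning return distributions. It proves that the distributional Bellman operator contracts in MMD for mixtures of the *unrectified* kernels $k_\alpha(x,y)=-|x-y|^\alpha$ (Theorem 4.3.2). Its main experiments use Gaussian mixtures. It also introduces the *exp-prod* kernel $\exp(xy/\sigma^2)$, but sets it aside as non-contractive and empirically weak.

The contraction theorem concerns the exact operator, while the algorithm takes semi-gradient steps through a function approximator. In expected RL, on-policy sampling and linear features suffice to pass from contraction to convergence [2]. We ask whether MMDRL has even a weak analogue: do the parameters eventually stay in a bounded set? Our contributions are as follows.

1. We prove that no shift-invariant kernel has this property above a critical discount factor $\Gamma_N$. The customary value $0.99$ exceeds $\Gamma_N$ for every $N\ge2$. For large $N$, the largest stable effective horizon lies between $3.7$ and $4.7$.
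2. We prove a converse for every $N$: the kernels $k_2+k_\alpha$ are optimal among all shift-invariant kernels.
3. We give explicit problems on which the unrectified and Gaussian kernels diverge from every nonzero initial point.
4. We show that the exp-prod kernel is stable at all discount factors. We also construct a kernel that is both contractive and stable at any given discount factor.

## 2 Background and Related Work

**Contraction in MMD.** The contraction theorem was extended to the multiquadric kernel [3] and to vector rewards [4]. Debes and Tuytelaars [5] give a necessary and sufficient condition, together with many new contractive radial kernels. Our barrier applies whether or not the kernel is contractive. Wenliang et al. [6] point out that the results of [1] do not establish convergence of the incremental algorithm.

**Function approximation.** The classical counterexamples to linear temporal-difference (TD) learning use off-policy data [7]. Bellemare et al. [8] prove on-policy convergence of a distributional method whose *probabilities* are linear in the parameters. Rowland et al. [9] prove convergence of tabular quantile particles. We know of no published result that limits an entire class of kernels when the particle *locations* are approximated.

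**Techniques.** Our stability notion is ultimate boundedness, as used for Q-learning in [10]. Tracking $\frac{d}{dt}|\theta|^2$ follows Brandfonbrener and Bruna [11]. The potential in Step 3 is the required supply of Willems [12]. The weights in Step 2 adapt the classical idea of Pólya peaks.

## 3 Main Framework

### 3.1 Problem Setting

Fix $\gamma\in(0,1)$ and $N$. A *problem* consists of:

- a finite set of state-action pairs;
- a random transition $(X,R,X')$ with finitely many values, where $|R|\le R_{\max}$ and the law $\mu$ of $X$ has full support;
- matrices $\Phi(x)\in\mathbb R^{N\times d}$ with no common nonzero null vector.

The particles at $x$ are the entries of $Z_\theta(x)=\Phi(x)\theta$. The problem is *on-policy* if $X'$ also has law $\mu$. It is a *last-layer* problem if $Z_\theta(x)_i=\langle\theta_i,\phi(x)\rangle$ with separate weights $\theta_i$, as in the output layer of the agent in [1].

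MMDRL uses the loss
$$\mathcal L(z,w)=\frac1{N^2}\sum_{i,j}\big[k(z_i,z_j)-2k(z_i,w_j)+k(w_i,w_j)\big]$$
at $z=Z_\theta(X)$ and $w=R\mathbf 1+\gamma Z_\theta(X')$. Its update direction is $H(\theta)=-\Phi(X)^\top\nabla_z\mathcal L(z,w)$, and its mean dynamics are
$$\dot\theta=h(\theta):=\mathbb E\,H(\theta).\tag{1}$$
The *sampled recursion* is $\theta_{t+1}=\theta_t+\eta_tH_t(\theta_t)$. It uses i.i.d. transitions and deterministic steps $\eta_t>0$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Definition 1.** A kernel is *stable* at $(\gamma,N)$ if for each on-policy problem there is $C<\infty$ with the following property. Every absolutely continuous solution of (1) is bounded, and those defined for all $t\ge0$ satisfy $\limsup_{t\to\infty}|\theta(t)|\le C$.

By a *shift-invariant kernel* we mean $k(x,y)=k(0,0)-g(x-y)$, where $g$ is even, continuous and $C^1$ away from $0$, and the squared MMD is nonnegative. We put $\psi=g'$ with $\psi(0)=0$, and likewise take the derivative of $|x|$ at $0$ to be $0$. Since $\sqrt{2g(x-y)}=\mathrm{MMD}(\delta_x,\delta_y)$ obeys the triangle inequality,
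$$0\le g(u)\le C(1+u^2).\tag{2}$$

### 3.2 Theoretical Analysis

#### The discount barrier

Let $\Gamma_N$ be the supremum of those $\gamma$ for which some shift-invariant kernel is stable at $(\gamma,N)$. With one particle, $k_2$ gives ordinary TD learning, so $\Gamma_1=1$. Define
$$p(t)=\frac{(t+1)\log(t+1)-(t-1)\log|t-1|}{2\log2}.$$

**Theorem 1.** Let $N\ge2$.

1. For every $\gamma<\Gamma_N$ there is $\alpha\in(1,2)$ such that $k_2+k_\alpha$ is stable at $(\gamma,N)$.
2. $\Gamma_2=\big(\max_{t>0}p(t)/t^2\big)^{-1/2}=0.968\ldots$
3. $\Gamma_N$ is non-increasing, and
$$0.73\le\lim_{N\to\infty}\Gamma_N\le\frac{\log2}{\log(1+\sqrt2)}=0.786\ldots$$

The numbers $\Gamma_N$ are unchanged if only last-layer problems are allowed.

*Remark.* For $\gamma>\Gamma_N$ and any shift-invariant kernel, the proof gives a problem with zero rewards, so $\theta=0$ represents the return distribution exactly. On that problem, (1) has an unbounded solution or equilibria of arbitrarily large norm.

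#### Divergence of the standard kernels

**Theorem 2.**

1. Let $\gamma=0.99$ and $N\ge2$. Consider a deterministic cycle of eleven states with zero rewards and features $\phi=0,\,0.9^9,\,0.9^8,\dots,0.9,\,1$. Let $Z_\theta(x)=\theta\phi(x)(1,-1,0,\dots,0)$. Take any kernel $\sum_ic_ik_{\alpha_i}$ with $c_i>0$, $\sum c_i<\infty$ and $\alpha_i\in(0,2]$ not all equal to $2$. Then $|\theta(t)|\to\infty$ whenever $\theta(0)\ne0$.
2. For every finite Gaussian mixture, every $\gamma$ and every $N\ge1$, there is a two-state on-policy last-layer problem on which $|\theta|\to\infty$ from every initial point. This holds for (1), and almost surely for the sampled recursion.

#### Stability without shift invariance

**Theorem 3.**

1. Let $k(x,y)=\exp(xy/\sigma^2)$ and consider any problem, on-policy or not. The next pair $X'$ may depend on $\theta$, as it does with greedy targets. There is $c>0$ such that $\langle\theta,h(\theta)\rangle\le-c$ whenever
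$$\max_{x,i}|Z_\theta(x)_i|\ \ge\ \frac{R_{\max}}{1-\gamma}+\sigma\sqrt{\frac{\log(4N^2/\min\mu)}{1-\gamma}}.$$
In particular, $k$ is stable at every $(\gamma,N)$.
2. Let $k$ be shift invariant with bounded $\psi$, and let $\lambda>0$. Then $k(x,y)+\lambda|x||y|$ is stable at every $(\gamma,N)$. Its on-policy sampled recursion is almost surely bounded.
3. If $0<\lambda\le(1-\gamma)^2/(4R_{\max})$, the MMD of $-|x-y|+\lambda|x||y|$ is a metric on laws with a finite mean. The distributional Bellman operator is a $\sqrt{(1+\gamma)/2}$-contraction in its supremum over state-action pairs.

Table 1 compares the two properties.

| Kernel | Bellman contraction | Stability with linear features, $N\ge2$ |
|---|---|---|
| Gaussian mixtures | no [1, 5] | at no $\gamma$ |
| Unrectified mixtures | yes [1] | at best up to $\Gamma_N$ |
| Any shift-invariant kernel | criterion in [5] | never above $\Gamma_N$ |
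| Exp-prod | not in general [1] | every $\gamma$, also off-policy |
| Kernel of Theorem 3(3) | yes | every $\gamma$ |

*Table 1: Contraction and stability. The last column is proved here.*

## 4 Conclusion

The contraction theorem of [1] cannot be upgraded to a stability theorem at long horizons by any choice of shift-invariant kernel. Kernels without shift invariance avoid this obstruction.

Our positive results give boundedness and do not assert convergence. The exp-prod guarantee concerns the mean dynamics only, and target networks are not modelled. The exact limit of $\Gamma_N$ within $[0.73,0.787]$ remains open.

## 5 Proofs

By linearity of the particles in $\theta$,
$$\langle\theta,h(\theta)\rangle=\frac2{N^2}\,\mathbb E\sum_{i,j}z_i\big[\partial_1k(z_i,w_j)-\partial_1k(z_i,z_j)\big].\tag{3}$$
This equals $\frac12\frac d{dt}|\theta|^2$. Stability therefore follows if it is at most a negative constant outside a ball.

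For a shift-invariant kernel, the sum in (3) is
$$B_\psi(z,w):=\sum_{i,j}z_i\big[\psi(z_i-z_j)-\psi(z_i-w_j)\big].$$
We write $\|\cdot\|$ for the $L^2(\mu)$ norm. On-policy, Cauchy–Schwarz gives $\mathbb E[m(X)m(X')]\le\|m\|^2$ for every function $m$.

### Proof of Theorem 1

Steps 1–3 reduce arbitrary kernels to a one-parameter family of inequalities. Steps 4–5 analyse those inequalities.

#### Step 1: Test cycles

Call $z\in\mathbb R^N$ *centred* if $\sum z_i=0$. For centred $z$, $B_\psi(z,w)=0$ when $\psi$ is linear.

A *test cycle* is a list of centred vectors $z^0=0,z^1,\dots,z^L,z^{L+1}=0$, not all zero. It defines an on-policy problem: a deterministic cycle on $\{0,\dots,L\}$ with zero rewards, $d=1$ and $\Phi(l)=z^l$.

On this problem $h$ is continuous on $(0,\infty)$. Unless it is eventually negative, it has arbitrarily large zeros or is eventually positive. Both cases contradict stability. A stable kernel therefore satisfies, for every test cycle,
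$$\sum_lB_\psi(\theta z^l,\gamma\theta z^{l+1})<0\quad\text{for all large }\theta.\tag{4}$$

Stability on last-layer problems alone also implies (4). To see this, draw a uniform permutation matrix $\pi$ whenever the chain leaves state $0$, and give state $(l,\pi)$ the feature vector $\pi z^l$. These vectors span the centred subspace. The weights form an $N\times N$ matrix with centred rows.

Let $\Pi$ be the projection onto that subspace. At the weight matrix $\theta\Pi$, the mean update commutes with all permutations and annihilates $\mathbf1$, so it is a multiple of $\Pi$. Its trace is the scalar $h(\theta)$ above. The line $\mathbb R\Pi$ thus carries the scalar dynamics, slowed by the factor $N-1$.

For $0<\alpha<2$ define
$$\psi_\alpha(u)=u\,\frac{|u|^{\alpha-2}-1}{2-\alpha},\qquad\psi_2(u)=-u\log|u|,$$
with value $0$ at $0$. Write $B_\alpha=B_{\psi_\alpha}$. On centred vectors, $B_\alpha$ is jointly homogeneous of degree $\alpha$. For a test cycle put
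$$S_\alpha=\sum_lB_\alpha(z^l,\gamma z^{l+1}).$$
Call $\gamma$ *$\alpha$-admissible* if $S_\alpha\le0$ for all test cycles.

#### Step 2: Stability implies admissibility

**Proposition 1.** If a shift-invariant kernel satisfies (4) for all test cycles, then $\gamma$ is $\alpha$-admissible for some $\alpha\in[1,2]$.

*Proof.* Let $\mathbf e_m$ have $m$ entries equal to $1$, $m$ entries equal to $-1$, and zeros elsewhere. For $a>0$ and $a'\ge0$, direct expansion gives
$$B_\psi(a\mathbf e_m,a'\mathbf e_{m'})=2am\Big[m'\big(2\psi(a)+\psi(a'-a)-\psi(a'+a)\big)-m\big(2\psi(a)-\psi(2a)\big)\Big].\tag{5}$$

Define
$$f(s)=e^{-s}\psi(e^s),\qquad\bar f(s)=\int_s^{s+\log2}f,\qquad q(s)=-\bar f'(s)=f(s)-f(s+\log2).$$
Applying (4) and (5) to the cycle $(0,\mathbf e_1,0)$ shows that $q>0$ on some half-line $[s_0,\infty)$.

With $u=e^s$ we have $\bar f(s)=\int_u^{2u}g'(v)v^{-2}dv$. Integration by parts and (2) show that this is bounded as $s\to\infty$. Hence $\int_{s_0}^\infty q<\infty$, and
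$$b:=\sup\Big\{\beta:\int_{s_0}^\infty q(s)e^{\beta s}ds<\infty\Big\}\in[0,\infty].$$

Fix a test cycle and put $\theta=e^s$. For $u\neq0$ we have $\psi(\theta u)=\theta uf(s+\log|u|)$. The sum in (4) is therefore a finite sum $\theta^2\sum_ja_jf(s+\ell_j)$, where the $a_j$ and $\ell_j$ do not depend on $\psi$. Taking $\psi$ linear gives $\sum a_j=0$. So $D(\ell)=\sum_{\ell_j\le\ell}a_j$ has compact support, and integration by parts gives
$$S_\alpha=\int D(\ell)e^{(\alpha-2)\ell}d\ell.$$

Integrate the inequality $\sum_j a_jf(s+\ell_j)<0$ over a window of length $\log2$. The same integration by parts gives $\int D(\ell)q(s+\ell)d\ell<0$ for all $s\ge s_1$. Enlarge $s_1$ so that only arguments in $[s_0,\infty)$ occur. For each positive weight $\chi$ used below, $q\chi$ is integrable on $[s_0,\infty)$ and $\log\chi$ is Lipschitz. Fubini's theorem then gives
$$\int_{s_0}^\infty q(y)\int_{\ell\le y-s_1}D(\ell)\chi(y-\ell)\,d\ell\,dy<0.\tag{6}$$

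*We first show that $b\le1$.* Otherwise fix $\beta\in(1,b)$. Use the cycle $(0,\mathbf e_1,\frac{1+\delta}\gamma\mathbf e_1,0)$ with $0<\delta<1$. By (5), $D$ vanishes below $\log\delta$ and equals $2\delta$ on $[\log\delta,0)$. Also, $\int_0^\infty|D|$ is bounded uniformly in $\delta$. As $\delta\to0$,
$$\int_{\log\delta}^02\delta e^{-\beta\ell}d\ell=\frac{2\delta(\delta^{-\beta}-1)}\beta\to\infty.$$
For small $\delta$, all the partial integrals $\int_{-\infty}^yD(\ell)e^{-\beta\ell}d\ell$ are therefore nonnegative. This contradicts (6) with $\chi(s)=e^{\beta s}$.

*We now show admissibility for $\alpha=2-b$.* Suppose some cycle has $S_\alpha>0$. Let
$$\chi_m(s)=\min\{e^{(b+\varepsilon)s},\ m\,e^{(b-\varepsilon)s}\}.$$
The function $\log\chi_m(s)-bs$ is $\varepsilon$-Lipschitz. For small $\varepsilon$ it follows that
$$\int D(\ell)\chi_m(y-\ell)d\ell\ge\tfrac12S_\alpha\chi_m(y)\quad\text{for all }y,m.$$
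Put $s_2=s_1+\max\operatorname{supp}D$. The left side of (6) is at least $\frac12S_\alpha\int_{s_2}^\infty q\chi_m-C$, with $C$ independent of $m$. By monotone convergence and the definition of $b$, this tends to $+\infty$ as $m\to\infty$. That contradicts (6). ∎

#### Step 3: Admissibility implies stability

**Proposition 2.** Suppose $\gamma$ is $\alpha$-admissible with $\alpha\in(1,2]$, and let $\gamma'=\rho\gamma$ with $0<\rho<1$. Then $k_2+k_{\alpha'}$ is stable at $(\gamma',N)$ for some $\alpha'\in(1,2)$.

*Proof.* For centred $w$, let $V(w)$ be the supremum of $\sum_{l<L}B_\alpha(z^l,\gamma z^{l+1})$ over finite centred paths from $z^0=0$ to $z^L=w$. This function is homogeneous of degree $\alpha$. The one-step path gives $V\ge0$. Closing a path into a cycle gives $V(w)\le-B_\alpha(w,0)$. Extending a path by one step gives
$$B_\alpha(z,\gamma w)\le V(w)-V(z).\tag{7}$$

We claim that $V$ is bounded away from zero on the unit sphere. For centred $v\ne0$, consider $B_\alpha((1-\varepsilon)v,v)$. The terms with $v_i\ne v_j$ are $O(\varepsilon)$. The other terms equal $(1-\varepsilon)v_i\psi_\alpha(\varepsilon v_i)$, and $\psi_\alpha(u)/u\to+\infty$ as $u\to0$. So the sum is positive for small $\varepsilon$. By (7), $V$ dominates $\sup_zB_\alpha(z,\gamma\,\cdot)$, which is positive and lower semicontinuous on the sphere. This proves the claim.

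Next we find $\alpha'\in(1,2)$ and a function $W\ge0$, positive away from $0$, such that for all centred $z,w$,
$$B_{\alpha'}(z,\gamma'w)\le\rho W(w)-W(z).\tag{8}$$
If $\alpha<2$, take $\alpha'=\alpha$ and $W=V$.

If $\alpha=2$, then (7) and the claim give $c>0$ such that, on $|z|^2+|w|^2=1$,
$$B_2(z,\gamma'w)\le\rho^2V(w)-V(z)\le\rho^{3/2}V(w)-\rho^{1/2}V(z)-c.$$
On this set, $B_{\alpha'}\to B_2$ and $V^{\alpha'/2}\to V$ uniformly as $\alpha'\uparrow2$. For $\alpha'$ near $2$, (8) therefore holds there with $W=\rho^{1/2}V^{\alpha'/2}$. Homogeneity extends it everywhere.

Now take any on-policy problem with discount $\gamma'$. Split (3) as $T_2+T_{\alpha'}$ according to the two kernels. If $m_\theta(x)$ is the mean of the particles at $x$, then
$$T_2=4\,\mathbb E\big[m_\theta(X)\big(R+\gamma'm_\theta(X')-m_\theta(X)\big)\big]\le4R_{\max}\|m_\theta\|-4(1-\gamma')\|m_\theta\|^2.$$
Also $T_{\alpha'}=O(|\theta|^{\alpha'})$ as $|\theta|\to\infty$.

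Suppose $T_2+T_{\alpha'}\ge-1$ along a sequence with $|\theta_n|\to\infty$. Pass to a subsequence with $\theta_n/|\theta_n|\to\vartheta$. Dividing by $|\theta_n|^2$ shows that $m_\vartheta=0$, so every $Z_\vartheta(x)$ is centred. Since $T_2$ is bounded above, dividing by $|\theta_n|^{\alpha'}$ and using (8) gives
$$0\le\mathbb E\,B_{\alpha'}\big(Z_\vartheta(X),\gamma'Z_\vartheta(X')\big)\le(\rho-1)\,\mathbb E\,W(Z_\vartheta(X))<0.$$
This is impossible. Hence (3) is below $-1$ outside a ball. ∎

#### Step 4: Inadmissible discount factors

Put $c_\alpha(t)=\psi_\alpha(t-1)-\psi_\alpha(t+1)$. Then $c_\alpha(0)=0$, $c_\alpha(1)>0$ and $p(t)=c_2(t)/c_2(1)$. Equation (5) becomes
$$B_\alpha(a\mathbf e_m,ta\mathbf e_{m'})=2a^\alpha\big[mm'c_\alpha(t)-m^2c_\alpha(1)\big].\tag{9}$$
Lemma 1 below gives $c_\alpha(t)\ge p(t)c_\alpha(1)$ for $1<t\le\sqrt2$. Fix such a $t$ and let $r=t/\gamma$.

*One pair of particles.* For the cycle $(0,r^{-L}\mathbf e_1,\dots,r^{-1}\mathbf e_1,\mathbf e_1,0)$,
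$$\frac{S_\alpha}{2c_\alpha(1)}=\Big(\frac{c_\alpha(t)}{c_\alpha(1)}-1\Big)\sum_{l=1}^Lr^{-l\alpha}-1\ \ge\ (p(t)-1)\sum_{l=1}^Lr^{-2l}-1.\tag{10}$$
The right side is positive for large $L$ if $p(t)>t^2/\gamma^2$.

Let $\gamma_2=(\max_{t>0} p(t)/t^2)^{-1/2}$. Three facts show that the maximum is attained in $(1,\sqrt2)$.

- On $(0,1]$, $c_2(t)=\sum_{j\ge1}t^{2j}/(j(2j-1))$, so $p(t)\le t^2$.
- We have $(c_2(t)/t)'=-t^{-2}\log|t^2-1|$. So $p(t)/t$ peaks at $t=\sqrt2$, with value $\log(1+\sqrt2)/\log2<\sqrt2$.
- We have $p(1.1)>1.28>1.1^2$.

Numerically, the maximiser is $t\approx1.084$ and $\gamma_2\approx0.9680$. By (10), **no $\gamma>\gamma_2$ is admissible for any $\alpha$.**

For $\alpha=1$ we have $c_1(t)/c_1(1)=2$. Choosing $t$ with $r<2$, the equality in (10) shows that **no $\gamma>1/2$ is $1$-admissible.**

*Many particles.* Let $\gamma>\log2/\log(1+\sqrt2)$. Choose $t\in(1,\sqrt2]$ such that $r=t/\gamma$ is rational and $p(t)>r$. Choose $L$ with $(L-1)(p(t)/r-1)>1$. Choose $M>0$ such that $m_l=Mr^{-l}$ is an integer for $1\le l\le L$.

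For $N\ge2m_1$, take $z^l=r^l\mathbf e_{m_l}$. By (9), for every $\alpha\in(0,2]$,
$$\frac{S_\alpha}{2c_\alpha(1)M^2}\ge\Big(\frac{p(t)}r-1\Big)\sum_{l=1}^{L-1}r^{l(\alpha-2)}-r^{L(\alpha-2)}>0.$$
**So this $\gamma$ is inadmissible for every $\alpha$ once $N$ is large.**

#### Step 5: Admissible discount factors

For $N=2$, every centred vector is a permutation of $a\mathbf e_1$ with $a\ge0$. By (9) and the definition of $\gamma_2$,
$$B_2(a\mathbf e_1,\gamma_2a'\mathbf e_1)\le2c_2(1)(a'^2-a^2).$$
The right side telescopes around a cycle. So **$\gamma_2$ is $2$-admissible for $N=2$.**

**Proposition 3.** The value $\gamma=0.73$ is $2$-admissible for every $N$.

*Proof.* For centred $z,w$ define
$$K(z,w)=\tfrac12\sum_{i,j}\big[(z_i-w_j)^2\log|z_i-w_j|-z_i^2\log|z_i|-w_j^2\log|w_j|\big].$$
A dot will denote the derivative under dilation of the first argument: $\dot K(z,w)=\frac d{ds}K(sz,w)|_{s=1}$. The form $K$ is symmetric and jointly homogeneous of degree $2$, so $\dot K(z,z)=K(z,z)$. Differentiation then gives
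$$B_2(z,w)=\dot K(z,w)-K(z,z).\tag{11}$$

*Diagonalising $K$.* By scaling, there is a constant $c$ with
$$\int_0^\infty\Big(\cos u\omega-1+\tfrac12u^2\omega^21_{\{\omega<1\}}\Big)\frac{d\omega}{\omega^3}=\tfrac12u^2\log|u|+cu^2.$$
The quadratic terms cancel by centring. Hence
$$K(z,w)=\int_0^\infty\operatorname{Re}\big[F_z\overline{F_w}\big]\frac{d\omega}{\omega^3},\qquad F_z(\omega)=\sum_j(e^{\mathrm i\omega z_j}-1).$$

We use the standard Mellin transforms
$$\int_0^\infty(\cos x\omega-1)\,\omega^{s-1}d\omega=\Gamma(s)\cos\tfrac{\pi s}2\,|x|^{-s}\qquad(-2<\operatorname{Re}s<0),$$
$$\int_0^\infty\sin(x\omega)\,\omega^{s-1}d\omega=\Gamma(s)\sin\tfrac{\pi s}2\,\operatorname{sgn}(x)|x|^{-s}\qquad(-1<\operatorname{Re}s<0).$$
Since $\operatorname{Im}F_z=O(\omega^3)$, the second formula summed over the $z_j$ continues analytically to $-3<\operatorname{Re}s<0$. With sums over nonzero entries, put
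$$\xi_z(\tau)=\sum_j|z_j|^{1+\mathrm i\tau},\qquad\zeta_z(\tau)=\sum_jz_j|z_j|^{\mathrm i\tau},\qquad d\nu=\frac{|\Gamma(-1-\mathrm i\tau)|^2}{2\pi}d\tau.$$
Plancherel's theorem on the line $s=-1-\mathrm i\tau$ gives
$$K(z,w)=\int\Big[\sinh^2\tfrac{\pi\tau}2\;\xi_z\overline{\xi_w}+\cosh^2\tfrac{\pi\tau}2\;\zeta_z\overline{\zeta_w}\Big]d\nu.$$
Thus $K=K_1+K_2$ for the positive semidefinite kernels
$$K_1=\int\sinh^2\tfrac{\pi\tau}2\,\big(\xi_z\overline{\xi_w}+\zeta_z\overline{\zeta_w}\big)d\nu,\qquad K_2=\int\zeta_z\overline{\zeta_w}\,d\nu.$$
The second integral converges and may be differentiated under the integral sign, because $\zeta_z(0)=0$ and the density of $\nu$ decays exponentially.

*Bounding $\dot K_1$.* Pairs of opposite sign cancel in $K_1$. Define
$$G(t)=(1+t)^2\log(1+t)+(1-t)^2\log|1-t|-2t^2\log t.$$
Evaluating $K(a\mathbf e_1,ta\mathbf e_1)=a^2G(t)$ identifies the contribution of a pair of equal sign, and yields
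$$K_1(z,w)=\tfrac12\sum_{z_iw_j>0}z_i^2\,G(w_j/z_i).$$
We have $2G(t)-tG'(t)=2c_2(t)$, and Lemma 2 gives $c_2(t)\le G(2t/3)$. Therefore
$$\dot K_1(z,w)=\sum_{z_iw_j>0}z_i^2c_2(w_j/z_i)\le2K_1\big(z,\tfrac23w\big)\le\tfrac43\sqrt{K_1(z,z)K_1(w,w)}.$$

*Bounding $\dot K_2$.* Let $Q(z)=\int\sqrt{1+\tau^2}\,|\zeta_z|^2d\nu$. Then
$$\dot K_2(z,w)=\int(1+\mathrm i\tau)\zeta_z\overline{\zeta_w}\,d\nu\le\sqrt{Q(z)Q(w)}.$$
Using $\sqrt{1+0.88^2}<4/3$ and $y\le e^{y-1}$,
$$\sqrt{1+\tau^2}-\tfrac43\le(|\tau|-0.88)_+\le\frac{e^{\pi|\tau|-0.88\pi-1}}\pi\le0.03\cosh^2\tfrac{\pi\tau}2.$$
So $Q(z)\le\frac43K_2(z,z)+0.03K(z,z)$.

Adding the two bounds and applying Cauchy–Schwarz gives
$$\dot K(z,w)\le\big(\tfrac43+0.03\big)\sqrt{K(z,z)K(w,w)}.$$
Since $0.73(\frac43+0.03)<1$, equation (11) yields $B_2(z,0.73w)\le\frac12K(w,w)-\frac12K(z,z)$. This telescopes around every cycle. ∎

#### Step 6: Combining the results

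Propositions 2 and 3 give $\Gamma_N\ge0.73$. By Proposition 1 and Step 4, a kernel that is stable at some $\gamma>1/2$ makes $\gamma$ admissible for some $\alpha\in(1,2]$. Together with Proposition 2, this proves part 1 and the identity
$$\Gamma_N=\sup\{\gamma:\ \gamma\text{ is }\alpha\text{-admissible for some }\alpha\in(1,2]\}.$$
By Step 1, the same identity holds for last-layer problems.

Appending a zero entry to both arguments does not change $B_\alpha$, so $\Gamma_{N+1}\le\Gamma_N$. Steps 4 and 5 give the values in parts 2 and 3. ∎

### Proof of Theorem 2

*Part 1.* This is the cycle in (10) with $t=1.1$, $r=1/0.9$ and $L=9$. Since $p(1.1)-1>0.28$ and $\sum_{l=1}^90.81^l>3.6$, we have $S_\alpha>0$ for every $\alpha\in(0,2]$. Hence, for $\theta\ne0$,
$$\theta h(\theta)=\frac2{11N^2}\sum_ic_i\alpha_i(2-\alpha_i)S_{\alpha_i}|\theta|^{\alpha_i}>0.$$
As $h$ is continuous away from $0$, $|\theta(t)|$ increases to infinity.

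*Part 2.* Write $k(x,y)=\kappa(x-y)$, so $\psi=-\kappa'$. Let two states alternate, with $\phi(1)=\gamma$, $\phi(2)=1$ and $Z_\theta(x)_i=\theta_i\phi(x)$. The repulsion terms cancel in pairs, so
$$\sum_iH_i(\theta)=\frac{2\phi(X)}{N^2}\sum_{i,j}\psi(w_j-z_i).$$

At state $1$, give the reward the density $2(R_1-r)/R_1^2$ on $[0,R_1]$, where $R_1=2N(\int\kappa)/\kappa(0)$. Integration by parts gives, for every $u$,
$$\mathbb E\,\psi(R+u)\ge\frac2{R_1}\Big(\kappa(u)-\frac{\kappa(0)}{2N}\Big).$$
Here $w_j-z_i=R+\gamma(\theta_j-\theta_i)$. Using the diagonal terms and $\kappa\ge0$, the expected average over $i,j$ is at least $\kappa(0)/(NR_1)$.

At state $2$, take the reward uniform on $[0,R_2]$ with $R_2=2NR_1/\gamma$. Then $|\mathbb E\,\psi(R+u)|\le\kappa(0)/R_2$. Combining the two states,
$$\sum_ih_i(\theta)\ge\frac{\gamma\kappa(0)}{2NR_1}\quad\text{for every }\theta.$$

Since $\psi$ is Lipschitz, rounding the rewards to a fine grid preserves a uniform positive lower bound. Thus $\sum_i\theta_i\to\infty$ under (1). In the sampled recursion $H$ is bounded, so the accumulated noise is an $L^2$-bounded martingale. It converges almost surely, while the accumulated drift diverges. ∎

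### Proof of Theorem 3

*Part 1.* Rescale so that $\sigma=1$. Put $J(u)=ue^u$, $M=\max_{x,i}|Z_\theta(x)_i|$ and $\epsilon=\min\mu/N^2$. The summand in (3) is $J(z_iw_j)-J(z_iz_j)$. For any vector $z$ with $m=\max_i|z_i|$, keeping only even $n$ gives
$$\sum_{i,j}J(z_iz_j)=\sum_{n\ge1}\frac{(\sum_iz_i^n)^2}{(n-1)!}\ge m^2\sinh m^2.$$
Whatever $X'$ is, $|w_j|\le R_{\max}+\gamma M$. Hence
$$\tfrac12\langle\theta,h(\theta)\rangle\le J\big(M(R_{\max}+\gamma M)\big)-\epsilon M^2\sinh M^2.$$

The hypothesis gives $M(R_{\max}+\gamma M)\le M^2-\log(4/\epsilon)$ and $M^2\ge\log4$. The first term is therefore at most $\frac\epsilon4M^2e^{M^2}$, while $\sinh M^2\ge\frac{15}{32}e^{M^2}$. So
$$\langle\theta,h(\theta)\rangle\le-\tfrac7{16}\epsilon M^2e^{M^2}.$$
Finally, $M$ is a norm of $\theta$, so this bound holds outside a ball.

*Part 2.* Let $\Psi=\sup|\psi|$ and $m(x)=\frac1N\sum_i|Z_\theta(x)_i|$. By (3),
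$$\langle\theta,h(\theta)\rangle\le(4\Psi+2\lambda R_{\max})\|m\|-2\lambda(1-\gamma)\|m\|^2.$$
Since $\|m\|$ is a norm of $\theta$, this is below $-1$ outside some ball of radius $C_0$.

The function $U(\theta)=(|\theta|-C_0)_+^2$ has a Lipschitz gradient and satisfies $\langle\nabla U,h\rangle\le0$. Also $|H(\theta)|\le C(1+|\theta|)$. Hence
$$\mathbb E[U(\theta_{t+1})\mid\theta_0,\dots,\theta_t]\le(1+C\eta_t^2)U(\theta_t)+C\eta_t^2.$$
As in [13], $(1+U(\theta_t))\prod_{s<t}(1+C\eta_s^2)^{-1}$ is a nonnegative supermartingale. It converges almost surely, and the product has a positive limit. So $\theta_t$ is almost surely bounded.

*Part 3.* For laws $P,P'$ with distribution functions $F,F'$, the squared MMD is $A^2+A_1^2$, where
$$A^2=2\int(F-F')^2,\qquad A_1=\sqrt\lambda\,\Big|\int|x|\,d(P-P')\Big|.$$
This defines a metric.

Push both laws forward by $x\mapsto r+\gamma x$. Then $A^2$ becomes $\gamma A^2$. The derivative of $|r+\gamma x|-\gamma|x|$ has $L^2$ norm $2\sqrt{\gamma|r|}$. By integration by parts, $A_1$ becomes at most $\gamma A_1+\sqrt{2\gamma\lambda R_{\max}}\,A$.

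By convexity, the square of this bound is at most $\gamma A_1^2+2\gamma\lambda R_{\max}A^2/(1-\gamma)$. The new squared MMD is therefore at most $\frac{1+\gamma}2(A^2+A_1^2)$. The Bellman operator averages such pushforwards, and the squared MMD is jointly convex. ∎

## Technical Lemmas

**Lemma 1.** If $1<t\le\sqrt2$ and $0<\alpha\le2$, then $c_\alpha(t)\ge p(t)c_\alpha(1)$.

*Proof.* The case $\alpha=2$ is an equality. Put $x=2-\alpha$ and $\delta=t-1$. Then
$$xc_\alpha(t)=2+\delta^{1-x}-(2+\delta)^{1-x},\qquad xc_\alpha(1)=2-2^{1-x}.$$
Both vanish at $x=0$, and the second is increasing. The ratio of their derivatives in $x$ is
$$\frac{\delta\log(1/\delta)\,(2/\delta)^x+(2+\delta)\log(2+\delta)\,\big(2/(2+\delta)\big)^x}{2\log2}.$$
This ratio is convex and equals $p(t)$ at $x=0$. Using $\log(1+\delta/2)\le\delta/2$, the derivative of its numerator at $0$ is at least
$$\delta\big[\log(1/\delta)\log(2/\delta)-(1+\delta/2)\log(2+\delta)\big].$$
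The bracket decreases in $\delta$ and exceeds $1.38-1.07$ at $\delta=\sqrt2-1$. So the ratio is at least $p(t)$ for all $x\ge0$. Integrating in $x$ proves the lemma. ∎

**Lemma 2.** For all $s\ge0$, $\Delta(s):=G(s)-c_2(3s/2)\ge0$.

*Proof.* The function $\Delta$ is continuous, and it is $C^1$ except at $s=2/3$. It satisfies $\Delta(0)=\Delta'(0)=0$ and $\Delta(\infty)=1-2\log\frac32>0$. Moreover, $\Delta''(s)=2\varphi(s^2)$, where
$$\varphi(y)=\log\frac{|y-1|}y+\frac1{y-4/9},\qquad\varphi'(y)=\frac1{y(y-1)}-\frac1{(y-4/9)^2}.$$

On each of $(0,4/9)$ and $(4/9,1)$, $\varphi$ decreases from $+\infty$ to $-\infty$. On $(1,\infty)$ it increases to $0$. So there are points $s_1<2/3<s_2<1$ such that $\Delta$ is convex on $[0,s_1]$ and $[2/3,s_2]$, and concave on $[s_1,2/3]$ and $[s_2,\infty)$.

Convexity gives $\Delta\ge0$ on $[0,s_1]$. Since $\varphi(25/36)=4+\log(11/25)>0$, the point $5/6$ lies in $(2/3,s_2)$. Direct evaluation gives
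$$\Delta(5/6)=0.069\ldots,\qquad\Delta'(5/6)=0.131\ldots$$
The tangent line at $5/6$ then gives $\Delta\ge0.06-0.14/6>0$ on $[2/3,s_2]$. On the two concave intervals, nonnegativity follows from the values at the ends. ∎
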